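\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Proof of Near-Optimal Queue-Size Scaling\\ for Input-Queued Switches under Uniform Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an initially empty $n\times n$ input-queued switch whose queues receive independent Bernoulli arrivals at a common rate $\rho/n$. We give a short proof that, for every $n$ and every $\rho\in(0,1)$, a deterministic policy that knows $\rho$ keeps the expected total queue size at
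$O\big(n(1-\rho)^{-1}\log\max\{n,\frac{1}{1-\rho}\}\big)$ at all times. This implies the theorem of Xu and Zhong, which has $(1-\rho)^{-4/3}$ in place of $(1-\rho)^{-1}$. For uniform traffic, it gives the scaling conjectured by Shah, Tsitsiklis and Zhong up to one logarithmic factor. The main step is to place a regular bipartite multigraph between the cumulative arrivals at two nearby times, which takes a single union bound over cuts.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $n\times n$ input-queued switch holds one queue for each pair of an input and an output. In every time slot it picks a matching between inputs and outputs, and it may send one packet along each matched pair. The model comes from router design, and it is a standard test case for scheduling under combinatorial constraints.

The switch can be stabilized whenever the load $\rho$ of its busiest port is below $1$ \cite{MAW96,TE92}. The size of the queues is harder to determine. Shah, Tsitsiklis and Zhong \cite{STZ11} conjectured that the best achievable expected total queue size is of order $n/(1-\rho)$, ignoring logarithmic factors. This order is a lower bound in steady state when all ports are equally and heavily loaded. It is attained when $1-\rho$ is a small enough power of $1/n$ \cite{MS16,SWZ14}.

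For other loads, progress has come from batching policies, beginning with that of Neely, Modiano and Cheng \cite{NMC07}. Write $f=\max\{n,1/(1-\rho)\}$ and suppose that the arrival rates are uniform. Shah, Tsitsiklis and Zhong \cite{STZ16} reduced the delay by starting to serve a batch while it is still arriving. Xu and Zhong \cite{XZ20} did so using large regular subgraphs of random bipartite multigraphs, and proved the bound $O(n(1-\rho)^{-4/3}\log f)$ for all $n$ and $\rho$. Weng and Srikant \cite{WS22} improved this when $1/(1-\rho)>n^{3/4}$. Recently, Ameen and Wang \cite{AW26} used $k$ nested levels of batching to lower the exponent $4/3$ to $2^k/(2^k-1)$, for each fixed $k\ge2$.

In this paper we give a simpler proof of the theorem of Xu and Zhong. The proof yields the stronger bound $O(n(1-\rho)^{-1}\log f)$, again for all $n$ and $\rho$. Table~\ref{tab:bounds} compares the results.

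\begin{table}[h]
\centering
\caption{Bounds on the expected total queue size from batching policies, under uniform traffic.}
\label{tab:bounds}
\vspace{2mm}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Regime & Scaling & References\\
\hline
$n\ge2$, all $\rho$ & $O\big(n(1-\rho)^{-2}\log n\big)$ & \cite{NMC07}\\
$1/(1-\rho)\ge n$ & $O\big(n^{3/2}(1-\rho)^{-1}\log f\big)$ & \cite{STZ16}\\
all $n$ and $\rho$ & $O\big(n(1-\rho)^{-4/3}\log f\big)$ & \cite{XZ20}\\
$1/(1-\rho)\ge n^{3/4}$ & $O\big(n^{5/4}(1-\rho)^{-1}\log f\big)$ & \cite{WS22}\\
$n\to\infty$, $\rho\to1$, $k$ fixed & $O_k\big(n(1-\rho)^{-2^k/(2^k-1)}\log f\big)$ & \cite{AW26}\\
all $n$ and $\rho$ & $O\big(n(1-\rho)^{-1}\log f\big)$ & this paper\\
\hline
\end{tabular}
\end{table}

The simplification comes from choosing the \emph{cumulative} service directly. Let $\bA(t)$ be the matrix of arrivals up to time $t$. At equally spaced times $t_u$ we look for an integer matrix $\bG_u$, with all row and column sums equal, such that
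\[
\bA(t_{u-1})\le\bG_u\le\bA(t_u).
\]
The upper bound says that we serve only packets that have arrived. The lower bound says that no packet waits long. Together they make the sequence $\bG_u$ increasing, so its increments split into perfect matchings. Whether $\bG_u$ exists depends on the arrivals alone, and not on earlier decisions.

As a result, we never have to analyze the packets that earlier decisions leave behind. We need neither the shrinking subintervals and separate clearing phase of \cite{XZ20}, nor the levels and random assignment of packets in \cite{AW26}. One tail estimate does all the work, and one policy covers every $n\ge2$ and every $\rho$.

Several ingredients are borrowed. Batching is from \cite{NMC07}. The early start, and the treatment of rare failures through a backlog and Kingman's bound, are from \cite{STZ16}. The idea of finding regular subgraphs of the arrivals by a flow criterion and a union bound over cuts is from \cite{XZ20}, and our Theorem~\ref{thm:sandwich} is a two-sided variant of the result proved there. The word ``sandwich'' comes from Kim and Vu \cite{KV04}; see \cite{KRRS} for bipartite graphs. Those papers seek to place a \emph{uniformly random} regular graph between two binomial random graphs. We need only the existence of some regular multigraph, which is far easier, and we do not use their results.

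\subsection{Organization}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the theorem and outlines the policy. Section~\ref{sec:prelim} recalls three textbook facts, which are the only outside results used. Section~\ref{sec:sandwich} proves that sandwiches exist. The policy is defined in Section~\ref{sec:policy} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:discussion} lists what remains open.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. Logarithms are natural. A \emph{queue matrix} is an $n\times n$ matrix of non-negative integers, and its \emph{line sums} are its row sums and column sums. It is \emph{$r$-regular} if every line sum equals $r$. Inequalities between matrices are entrywise. For $\cR,\cC\subseteq[n]$, we put $\bx[\cR,\cC]=\sum_{i\in\cR,\,j\in\cC}x_{ij}$. Complements are taken in $[n]$.

\section{Input-Queued Switch Model}\label{sec:model}

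We use the model of \cite{STZ16,XZ20}. Time slots are numbered $\tau=1,2,\dots$. At the end of each slot, each queue $(i,j)\in[n]^2$ receives one packet with probability $\rho/n$, independently over queues and slots, where $0<\rho<1$. Let $\bA(\tau)=(A_{ij}(\tau))$ count the arrivals in slots $1,\dots,\tau$, with $\bA(0)=\bm 0$.

A \emph{schedule} is a queue matrix whose line sums are at most $1$. A \emph{policy} chooses the schedule $\bm\sigma(\tau)$ for slot $\tau$ from the history before that slot. The queue sizes at the beginning of slot $\tau$ satisfy $Q_{ij}(1)=0$ and
\[
Q_{ij}(\tau+1)=\big(Q_{ij}(\tau)-\sigma_{ij}(\tau)\big)^++A_{ij}(\tau)-A_{ij}(\tau-1).
\]
The order of service within a queue does not affect its size, so we may choose that order freely.

\section{Main Result and Policy Overview}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\rho\in(0,1)$ and $f=\max\{n,1/(1-\rho)\}$. For the switch of Section~\ref{sec:model}, there is a deterministic policy, depending on $n$ and $\rho$, under which
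\[
\EE\Bigg[\sum_{i,j=1}^nQ_{ij}(\tau)\Bigg]\le\frac{c\,n\log f}{1-\rho}\qquad\text{for all }\tau\ge1,
\]
where $c=30000$.
\end{theorem}

Since $(1-\rho)^{-1}\le(1-\rho)^{-4/3}$, the main theorem of \cite{XZ20} follows at once.

\begin{corollary}
Under the same policy, the expected total queue size is at most $cn(1-\rho)^{-4/3}\log f$ at all times.
\end{corollary}

For $\rho=1-1/n$, Theorem~\ref{thm:main} gives $O(n^2\log n)$, compared with $O(n^{7/3}\log n)$ in \cite{XZ20}.

The case $n=1$ is immediate. If we serve whenever possible, the queue holds at most the arrival of the previous slot, so its mean size is at most $\rho\le\log\frac1{1-\rho}=\log f$. From now on $n\ge2$, and hence $f\ge2$.

\subsection{Policy overview}

As in earlier work, arrivals are grouped into batches of length $b=\Theta((1-\rho)^{-2}\log f)$. Over one batch, the arrivals at each port stay within $h=\Theta(\sqrt{b\log f})=\Theta((1-\rho)^{-1}\log f)$ of their mean, and the spare capacity $(1-\rho)b$ covers this deviation.

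In \cite{XZ20}, a batch is cut into subintervals of length about $d$, and a regular subgraph is extracted from the arrivals of each subinterval separately. Each extraction leaves about $\sqrt{d\log f}$ packets per port, which wait until the batch ends. Keeping these $b/d$ losses within $O(d)$ in total is what produces the exponent $4/3$.

Our subintervals have length $4h$. The matrix $\bG_u$ contains all of $\bA(t_{u-1})$, so whatever one step leaves is served by the next, and no losses accumulate. Unless a sandwich is missing or a port is overloaded, every packet of the batch departs within $O(h)$ slots. Such failures are so rare that one spare slot per batch takes care of them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Concentration Inequality.}
Let $Z$ be a finite sum of independent, mean-zero random variables with values in $[-1,1]$, and let $v>0$ satisfy $\operatorname{Var}(Z)\le v$. Then
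\begin{equation}\label{eq:chernoff}
\PP(Z\ge x)\le e^{-x^2/(4v)}\qquad\text{for }0\le x\le2v.
\end{equation}
Indeed, $e^y\le1+y+y^2$ on $[-1,1]$, so $\EE[e^{\theta Z}]\le e^{\theta^2v}$ for $\theta\in[0,1]$. Apply Markov's inequality with $\theta=x/(2v)$.

\paragraph{Edge Coloring.}
K\H{o}nig's theorem for bipartite multigraphs reads as follows in our notation.

\begin{theorem}[K\H{o}nig; see {\cite[Chapter 20]{Sch03}}]\label{thm:konig}
A queue matrix whose line sums are at most an integer $r$ is a sum of $r$ schedules.
\end{theorem}

\paragraph{Feasible Flows.}
We use the max-flow min-cut theorem in the form that allows lower bounds.

\begin{theorem}[Hoffman; see {\cite[Chapter 11]{Sch03}}]\label{thm:hoffman}
In a finite directed graph, let each arc $e$ have integer bounds $x_e\le y_e$, and let each vertex $v$ have an integer supply $a_v$, with $\sum_va_v=0$. There is an integer flow $g$ with $x_e\le g_e\le y_e$ on every arc and net outflow $a_v$ at every vertex if and only if every vertex set $\cW$ satisfies
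\[
\sum_{v\in\cW}a_v\le\sum_{e\text{ leaving }\cW}y_e-\sum_{e\text{ entering }\cW}x_e.
\]
\end{theorem}

\section{Regular Sandwiches of Queue Matrices}\label{sec:sandwich}

\begin{definition}
Let $\bx\le\by$ be queue matrices and let $r\ge0$ be an integer. An \emph{$r$-sandwich} of $(\bx,\by)$ is an $r$-regular queue matrix $\bg$ with $\bx\le\bg\le\by$.
\end{definition}

When $\bx=\bm0$, this is a lower envelope in the sense of \cite{XZ20}.

\begin{proposition}\label{prop:cut}
The pair $(\bx,\by)$ has an $r$-sandwich if and only if
\begin{equation}\label{eq:cut}
\bx[\cR^c,\cC]-\by[\cR,\cC^c]\le r\,(|\cC|-|\cR|)\qquad\text{for all }\cR,\cC\subseteq[n].
\end{equation}
\end{proposition}

\begin{proof}
Draw an arc with bounds $x_{ij}\le y_{ij}$ from each input $i$ to each output $j$. Give every input supply $r$ and every output supply $-r$. The feasible integer flows are the $r$-sandwiches. For the set $\cW$ made of the inputs in $\cR$ and the outputs in $\cC$, the condition of Theorem~\ref{thm:hoffman} is \eqref{eq:cut}.
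\end{proof}

\begin{theorem}\label{thm:sandwich}
Let $0\le s\le t$ be integers and let $0<h\le t$. With probability at least $1-8ne^{-h^2/(8t)}$, both of the following hold:
\begin{itemize}
\item[(a)] $(\bA(s),\bA(t))$ has an $r$-sandwich for every integer $r$ with $\rho s+h\le r\le\rho t-h$;
\item[(b)] every line sum of $\bA(s)$ is less than $\rho s+h$.
\end{itemize}
\end{theorem}

\begin{proof}
Call $(\cR,\cC)$ a \emph{cut} if it is neither $(\emptyset,\emptyset)$ nor $([n],[n])$. For a cut, set
\[
\alpha=\frac{|\cR|\,|\cC^c|}{n},\qquad\beta=\frac{|\cR^c|\,|\cC|}{n},\qquad\text{so that}\quad\beta-\alpha=|\cC|-|\cR|.
\]
We will show that, with the stated probability, every cut satisfies
\begin{equation}\label{eq:good}
\bA(s)[\cR^c,\cC]-\bA(t)[\cR,\cC^c]<(\rho s+h)\beta-(\rho t-h)\alpha.
\end{equation}
This suffices. For $r$ as in (a), the right-hand side of \eqref{eq:good} is at most $r(\beta-\alpha)$, which gives \eqref{eq:cut}; for the two excluded pairs, \eqref{eq:cut} reads $0\le0$. For (b), take the cuts $(\emptyset,\{j\})$ and $([n]\setminus\{i\},[n])$, which have $\alpha=0$ and $\beta=1$.

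Fix a cut, and define its \emph{size} as $z=\min\{|\cR|+|\cC|,\,|\cR^c|+|\cC^c|\}\in[n]$. We claim that $\alpha+\beta\ge z/2$. Complementing both sets interchanges $\alpha$ and $\beta$, so we may assume $z=|\cR|+|\cC|$. Then
\[
\alpha+\beta=z-\frac{2|\cR|\,|\cC|}{n}\ge z-\frac{z^2}{2n}\ge\frac z2.
\]

The two terms on the left of \eqref{eq:good} involve disjoint sets of queues. They are therefore independent binomial variables, with means $\rho s\beta$ and $\rho t\alpha$. Their difference has variance at most $t(\alpha+\beta)$, and \eqref{eq:good} fails exactly when this difference exceeds its mean by at least $h(\alpha+\beta)$. By \eqref{eq:chernoff}, this has probability at most
\[
e^{-h^2(\alpha+\beta)/(4t)}\le e^{-zh^2/(8t)}.
\]
There are at most $2\binom{2n}{z}\le2(2n)^z$ cuts of size $z$. Put $\gamma=2ne^{-h^2/(8t)}$. If $\gamma\le1/2$, then \eqref{eq:good} fails for some cut with probability at most $2\sum_{z\ge1}\gamma^z\le4\gamma$, as required. If $\gamma>1/2$, there is nothing to prove.
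\end{proof}

\section{Policy Description}\label{sec:policy}

Define the integers
\begin{equation}\label{eq:param}
m=\Big\lceil\frac{1}{4(1-\rho)}\Big\rceil,\qquad\ell=\lceil60\log f\rceil,\qquad h=32m\ell,\qquad b=4mh,\qquad d=6h.
\end{equation}
Let $t_u=4uh$ for $0\le u\le m$, so that $t_m=b$. By the choice of $m$, we have $m\le1/(1-\rho)\le f$ and
\begin{equation}\label{eq:slack}
(1-\rho)t_u<h\quad\text{for }u<m,\qquad(1-\rho)b\ge h.
\end{equation}
The targets for the cumulative service are
\[
r_0=0,\qquad r_u=(4u-2)h\quad\text{for }0<u<m,\qquad r_m=b-1.
\]
They are increasing in $u$, and $r_u\le t_u$.

For $k=0,1,\dots$, the \emph{$k$th batch} consists of the packets that arrive in slots $kb+1,\dots,(k+1)b$. The \emph{$k$th service period} consists of slots $kb+d+1,\dots,(k+1)b+d$. The service periods are disjoint and cover every slot after the first $d$, during which the switch idles.

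When discussing batch $k$, we refer to slot $kb+t$ as \emph{local slot} $t$, and we write $\bA^k(t)=\bA(kb+t)-\bA(kb)$ for $0\le t\le b$. All choices below are made by a fixed rule that looks only at the arrivals of the batch. The service period has two phases.

\begin{enumerate}
\item The \emph{Sandwich Phase} occupies local slots $d+1,\dots,d+b-1$. Put $\bG_0=\bm0$. For $u=1,\dots,m$, step $u$ is as follows.
\begin{itemize}
\item If $u<m$, choose an $r_u$-sandwich $\bG_u$ of $(\bA^k(t_{u-1}),\bA^k(t_u))$.
\item If $u=m$, set $\bG_m=\bA^k(b)$ and check that its line sums are at most $r_m$.
\end{itemize}
If there is no sandwich, or the check fails, then the batch \emph{fails} and the switch idles for the rest of the phase. Otherwise, write $\bG_u-\bG_{u-1}$ as a sum of $r_u-r_{u-1}$ schedules, and use them in local slots $d+r_{u-1}+1,\dots,d+r_u$. Only packets of batch $k$ are served, oldest first within each queue.

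\item The \emph{Backlog Phase} is the single local slot $d+b$. The packets of batch $k$ that are still present join the \emph{backlog}. One backlogged packet is then served, if there is any.
\end{enumerate}

\begin{lemma}\label{lem:valid}
The policy is well defined and uses only past arrivals. Once step $u$ is completed, the packets served from batch $k$ are counted exactly by $\bG_u$.
\end{lemma}

\begin{proof}
We have $\bG_{u-1}\le\bA^k(t_{u-1})\le\bG_u$. Also, $\bG_{u-1}$ is $r_{u-1}$-regular, and the line sums of $\bG_u$ are at most $r_u$. Hence $\bG_u-\bG_{u-1}$ is a queue matrix with line sums at most $r_u-r_{u-1}$, and Theorem~\ref{thm:konig} provides the schedules.

Step $u$ begins after local slot $d+r_{u-1}\ge t_u$, so $\bA^k(t_u)$ is known by then. Since $\bG_u\le\bA^k(t_u)$, every packet that the step schedules has already arrived.
\end{proof}

\section{Policy Analysis}\label{sec:analysis}

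We show that packets of batches that do not fail leave within $14h$ slots, and that failed batches contribute $O(1)$ packets in expectation.

\subsection{Delay in a successful batch}

\begin{lemma}\label{lem:delay}
If a batch does not fail, then each of its packets is served in the sandwich phase, fewer than $14h$ slots after it arrives.
\end{lemma}

\begin{proof}
Suppose that the packet arrives in one of the local slots $t_{u-1}+1,\dots,t_u$, and let $v=\min\{u+1,m\}$. Then $\bA^k(t_u)\le\bG_v$. By Lemma~\ref{lem:valid} and the oldest-first rule, the packet is served no later than local slot $d+r_v\le d+t_v\le t_{u-1}+14h$.
\end{proof}

\subsection{Backlog analysis}

Let $U_k$ be the number of packets of batch $k$ that join the backlog. Let $V_k=n^2b$ if batch $k$ fails, and $V_k=0$ otherwise. A batch has at most $n^2b$ packets, so $U_k\le V_k$ by Lemma~\ref{lem:delay}.

\begin{lemma}\label{lem:fail}
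For every $k$, we have $\EE[V_k]\le\EE[V_k^2]\le1/8$.
\end{lemma}

\begin{proof}
For $0<u<m$, \eqref{eq:slack} gives
\[
\rho t_{u-1}+h\le(4u-3)h\le r_u=t_u-2h\le\rho t_u-h,
\]
so Theorem~\ref{thm:sandwich}(a) applies to step $u$, with $(s,t)=(t_{u-1},t_u)$. For step $m$, use Theorem~\ref{thm:sandwich}(b) with $s=t=b$, noting that $\rho b+h\le b$ by \eqref{eq:slack}. In each case $h\le t\le b$, so $h^2/(8t)\ge h^2/(8b)=\ell$. Thus the batch fails with probability at most $8nme^{-\ell}$.

Now use $b=2^7m^2\ell$, the bounds $2,n,m\le f$, and $\ell^2\le e^{\ell/2}$, which holds because $\ell\ge9$. We obtain
\[
\EE[V_k^2]\le n^4b^2\cdot8nme^{-\ell}=2^{17}n^5m^5\ell^2e^{-\ell}\le f^{27}e^{-\ell/2}\le f^{-3}\le\tfrac18.
\]
Finally, $V_k\le V_k^2$ because $V_k$ is an integer.
\end{proof}

Let $B_k$ be the size of the backlog at the start of the $k$th service period. Then $B_0=0$ and
\begin{equation}\label{eq:lindley}
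B_{k+1}=(B_k+U_k-1)^+.
\end{equation}
The next lemma is a case of Kingman's bound \cite{Kin62}, and we include the usual argument.

\begin{lemma}\label{lem:backlog}
For every $k$, we have $\EE[B_k]\le1$.
\end{lemma}

\begin{proof}
Each $U_k$ is the same function of the arrivals of its own batch. So the $U_k$ are i.i.d., and $U_k$ is independent of $B_k$. Unrolling \eqref{eq:lindley} and reversing the order of $U_0,\dots,U_{k-1}$ shows that $B_k$ has the law of $\max_{0\le j\le k}\sum_{i<j}(U_i-1)$. In particular, $\EE[B_k^2]$ is finite and non-decreasing in $k$. Squaring \eqref{eq:lindley} and using Lemma~\ref{lem:fail},
\[
0\le\EE[B_{k+1}^2]-\EE[B_k^2]\le2\,\EE[B_k]\,\EE[U_k-1]+\EE[(U_k-1)^2]\le-\tfrac74\,\EE[B_k]+\tfrac98.\qedhere
\]
\end{proof}

\subsection{Queue size analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\tau$. Let $k$ be the index of the service period that contains slot $\tau$, with $k=0$ if $\tau\le d$. Since $d\le2b$, we have $\tau\le(k+3)b$, so no packet of a batch later than $k+2$ has arrived. Every packet present at the beginning of slot $\tau$ is therefore of one of three kinds.
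\begin{itemize}
\item[(i)] It belongs to a batch earlier than $k$. There are $B_k$ such packets.
\item[(ii)] It belongs to batch $k$, $k+1$ or $k+2$, and that batch fails. There are at most $V_k+V_{k+1}+V_{k+2}$ such packets.
\item[(iii)] It belongs to a batch that does not fail. By Lemma~\ref{lem:delay}, it arrived in the preceding $14h$ slots. The expected number of all arrivals in those slots is at most $14h\rho n$.
\end{itemize}
By Lemmas~\ref{lem:fail} and~\ref{lem:backlog},
\[
\EE\Bigg[\sum_{i,j=1}^nQ_{ij}(\tau)\Bigg]\le1+\frac38+14hn\le15hn.
\]
Since $m\le1/(1-\rho)$ and $\ell\le62\log f$, we have $15h\le15\cdot32\cdot62\,(1-\rho)^{-1}\log f\le c\,(1-\rho)^{-1}\log f$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under uniform Bernoulli traffic, one level of batching is enough to come within a factor $O(\log f)$ of the conjectured scaling. The subintervals only have to be long enough to absorb the fluctuations of the cumulative arrivals over a batch. We have not tried to optimize the constant $c$.

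Two parts of the conjecture in \cite{STZ11} are not addressed here. First, we do not remove the logarithm. It comes from asking that all cuts behave well simultaneously, and from discarding the schedule of a whole batch when one does not. When $1/(1-\rho)\ge n^2$, the bound of \cite{SWZ14} has no such factor. Second, we do not treat general arrival rates. The proof of Theorem~\ref{thm:sandwich} uses uniformity to give all ports the same load, and to ensure that the traffic across a cut is at least proportional to its size. The latter property can fail for other rate matrices. It would also be of interest to match Theorem~\ref{thm:main} with a policy that, like Max-Weight, looks only at the current queue sizes.

\begin{thebibliography}{99}

\bibitem{AW26} T.~Ameen and W.~Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.

\bibitem{KV04} J.~H. Kim and V.~H. Vu. Sandwiching random graphs: universality between random graph models. \emph{Adv. Math.} 188:444--469, 2004.

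\bibitem{Kin62} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49:315--324, 1962.

\bibitem{KRRS} T.~Klimo\v{s}ov\'a, C.~Reiher, A.~Ruci\'nski and M.~\v{S}ileikis. Sandwiching biregular random graphs. arXiv:2010.15751, 2020.

\bibitem{MS16} S.~T. Maguluri and R.~Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stoch. Syst.} 6:211--250, 2016.

\bibitem{MAW96} N.~McKeown, V.~Anantharam and J.~Walrand. Achieving 100\% throughput in an input-queued switch. In \emph{Proc. IEEE INFOCOM}, 296--302, 1996.

\bibitem{NMC07} M.~J. Neely, E.~Modiano and Y.-S. Cheng. Logarithmic delay for $N\times N$ packet switches under the crossbar constraint. \emph{IEEE/ACM Trans. Netw.} 15:657--668, 2007.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{STZ11} D.~Shah, J.~N. Tsitsiklis and Y.~Zhong. Optimal scaling of average queue sizes in an input-queued switch: an open problem. \emph{Queueing Syst.} 68:375--384, 2011.

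\bibitem{STZ16} D.~Shah, J.~N. Tsitsiklis and Y.~Zhong. On queue-size scaling for input-queued switches. \emph{Stoch. Syst.} 6:1--25, 2016.

\bibitem{SWZ14} D.~Shah, N.~S. Walton and Y.~Zhong. Optimal queue-size scaling in switched networks. \emph{Ann. Appl. Probab.} 24:2207--2245, 2014.

\bibitem{TE92} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37:1936--1948, 1992.

\bibitem{WS22} W.~Weng and R.~Srikant. An algorithm for improved delay-scaling in input-queued switches. \emph{Queueing Syst.}, 2022.

\bibitem{XZ20} J.~Xu and Y.~Zhong. Improved queue-size scaling for input-queued switches via graph factorization. \emph{Adv. Appl. Probab.} 52, 2020. arXiv:1903.00398.

\end{thebibliography}

\end{document}
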